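# A Short Proof that Tensor-Product Roadmaps Are Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several multi-robot motion planners build a random roadmap for each robot and then search the tensor product of these graphs. The main theorem behind the dRRT\* planner of Shome, Solovey, Dobson, Halperin and Bekris states that, for holonomic robots and uniform samples in $[0,1]^d$ with $d\ge2$, the best path in this product converges to the robust optimum. Its proof imports a single-robot optimality theorem, coordinates the resulting paths, and treats composite arc length separately. This note gives a direct proof: round equally spaced points of one composite trajectory to their nearest roadmap vertices. One tail bound and the triangle inequality then settle all three cost functions. A second short argument shows that the connection radius need only satisfy $n\,r(n)^d\to\infty$. Convergence of the dRRT\* search follows for the two additive costs, provided that its greedy runs are finite and the number of iterations tends to infinity before the number of samples. For the maximum path length, a search that adds up edge costs can fail to converge to the optimum.

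## 1 Introduction

Robots that work close to one another have to be planned for jointly, in a space whose dimension grows with the size of the team. Storing a dense roadmap of that space is rarely possible. The dRRT\* planner (Shome et al. 2020) stores one roadmap per robot and explores their tensor product without building it.

The guarantee of this planner rests on Theorem 1 of that paper, which says that the product contains nearly optimal collision-free paths. The original proof works robot by robot. It obtains a short path in each roadmap from Janson et al. (2015), and must then recover the relative timing of the robots, on which both collisions and composite arc length depend.

The proof given here keeps that timing throughout. All robots follow a reference trajectory on one clock, and at each tick every robot takes its nearest sample. There are $O((n/\log n)^{1/d})$ ticks and the mean rounding error is $O(n^{-1/d})$, so the total error vanishes. This note provides the following:

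- A self-contained proof of the roadmap theorem for all three costs, with the original constant in the radius, taken with the single-robot free volume (Theorem 1).
- A proof that the same conclusion holds exactly when $n\,r(n)^d\to\infty$ (Theorem 2). This covers every positive constant, and hence every reading of the volume in the original statement.
- A short deduction of the convergence of dRRT\* for the sum of lengths and the composite arc length, assuming finite greedy runs and taking the limit in the iterations first (Theorem 3). An example shows why the third cost is excluded from this last result.

Section 2 reviews earlier proofs and the ideas borrowed from them. Sections 3 and 4 define the problem and the planner. Section 5 contains the proofs, which use no result from the cited works.

## 2 Prior Work

Products of single-robot roadmaps go back to Švestka and Overmars (1998). Solovey et al. (2016) searched them implicitly with dRRT, and their asymptotic optimality is due to Dobson et al. (2017) and Shome et al. (2020).

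Single-robot optimality proofs place a chain of balls along a reference path (Karaman and Frazzoli 2011). Janson et al. (2015), the source of the radius used here, employ two concentric chains. They show that all the large balls contain samples and, by Poissonization, that most of the small ones do. The union bound below is their argument for the large balls, while one expectation replaces the second chain. Moment estimates for a path through a chain of balls appear in Dobson et al. (2014).

The closest multi-robot analysis is that of Dayan et al. (2020), who round waypoints to a deterministic grid and apply the triangle inequality, for the sum and the maximum of lengths. They charge each step the worst rounding error. Such a bound approaches the optimum only when the connection radius is much larger than that error, which is not the case for random samples at the radius of Theorem 1. Huang et al. (2026) consider composite waypoints and a union bound over robots. They use a larger radius and cite Shome et al. for the cost estimate.

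Smaller radii have also been studied. Janson et al. (2018) prove single-robot optimality under $n\,r^d\to\infty$ for deterministic low-dispersion samples. Solovey and Kleinbort (2017) use continuum percolation to obtain constant-factor approximations at radii of order $n^{-1/d}$. Distances within a single random geometric graph have their own literature (e.g., Díaz et al. 2014; Dubin et al. 2026), and no novelty is claimed on that subject. The walk-counting argument in Lemma 2 is the Lipschitz percolation argument of Dirr et al. (2010), adapted to a segment with fixed ends. Lemma 3 is the usual path-relaxation argument for the Bellman–Ford algorithm.

## 3 Problem Setup and Notation

There are $R\ge2$ holonomic robots. Robot $i$ has configuration space $\mathbb C_i=[0,1]^d$, with $d\ge2$, and free space $\mathbb C_i^{\rm f}$. Write $\mathbb C=\prod_i\mathbb C_i$. The composite free space $\mathbb C^{\rm f}\subseteq\prod_i\mathbb C^{\rm f}_i$ also excludes collisions between robots. Throughout, $\mu$ denotes volume, $\zeta_d$ is the volume of the unit ball in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm of a vector or the length of a curve.

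A trajectory is a continuous map $\Sigma=(\sigma_1,\dots,\sigma_R):[0,1]\to\mathbb C^{\rm f}$ from the start $S=(s_1,\dots,s_R)$ to the target $T=(t_1,\dots,t_R)\neq S$. Its cost is one of

$$\sum_i\|\sigma_i\|,\qquad \max_i\|\sigma_i\|,\qquad \|\Sigma\|.$$

The first and third are *additive* under concatenation.

**Definition 1.** A trajectory is *robust*, with clearance $\delta>0$, if every point of $\mathbb C$ at distance less than $\delta$ from it lies in $\mathbb C^{\rm f}$. The *robust optimum* $c^*$ is the infimum of the costs of robust trajectories.

A robust trajectory is assumed to exist, so $0<c^*<\infty$. Changing only the $i$-th component of $\Sigma(\tau)$ shows that clearance passes to each robot:

$$q\in\mathbb C_i,\quad \|q-\sigma_i(\tau)\|<\delta\quad\Longrightarrow\quad q\in\mathbb C_i^{\rm f}.\tag{1}$$

An event holds *a.a.s.* if its probability tends to 1 as $n\to\infty$. Constants in $O(\cdot)$ do not depend on $n$.

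## 4 Algorithmic Foundations

### 4.1 Tensor-product roadmap

The vertices of the roadmap $\mathbb G_i$ are $s_i$, $t_i$ and $n$ independent uniform samples from $\mathbb C_i^{\rm f}$. Two vertices are adjacent if their distance is less than $r(n)$ and the segment between them lies in $\mathbb C_i^{\rm f}$. Ties between nearest vertices are broken in a fixed order.

The vertices of the tensor-product roadmap $\hat{\mathbb G}$ are the tuples $V=(v_1,\dots,v_R)$ with $v_i$ a vertex of $\mathbb G_i$. An edge is a straight segment in $\mathbb C$ along which each robot traverses one of its own edges or stays still. In particular, $VV'$ is a collision-free edge whenever

$$\|v_i-v_i'\|<r(n)\ \text{ for all } i,\qquad\text{and the segment } VV' \text{ lies in } \mathbb C^{\rm f}.\tag{2}$$

Let $c_n$ be the least cost of a collision-free path from $S$ to $T$ in $\hat{\mathbb G}$, or $\infty$ if there is none.

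**Definition 2.** $\hat{\mathbb G}$ is *asymptotically optimal* (AO) if $c_n\le(1+\epsilon)c^*$ a.a.s. for every fixed $\epsilon>0$.

### 4.2 dRRT\*

The planner grows a tree of collision-free edges of $\hat{\mathbb G}$ from $S$. The *label* of a tree vertex is the sum of the edge costs on its path from $S$. Each iteration performs a fixed number of steps and then updates the *incumbent*, the best path to $T$ found so far.

An *exploration step* draws a uniform point of $\mathbb C$ and finds the nearest tree vertex. From there each robot chooses uniformly among staying still and moving to one of its neighbors, which yields a vertex $V^{\rm new}$. This vertex is inserted or rewired through the best parent available in the tree, unless the resulting label exceeds the cost of the incumbent.

The planner also rewires neighboring vertices and makes runs of *greedy steps* toward $T$. No operation removes a vertex or increases a label.

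## 5 Analysis

### 5.1 Optimal Convergence of $\hat{\mathbb G}$

**Theorem 1** (Shome et al. 2020). *Let $\eta>0$ and $\bar\mu=\max_i\mu(\mathbb C_i^{\rm f})$. For each of the three costs, $\hat{\mathbb G}$ is AO if*

$$r(n)\ge r^*(n)=2(1+\eta)\rho,\qquad\text{where}\quad \rho=\Big(\frac{\bar\mu\,\log n}{d\,\zeta_d\,n}\Big)^{1/d}.$$

The original statement writes the volume as $\mu(\mathbb C^{\rm f})$, while the single-robot theorem that it invokes requires the single-robot volume used here. The version with the composite volume is a special case of Theorem 2.

The cost function enters through the following inequality.

**Lemma 1.** *Let $X^0,\dots,X^N$ lie in this order along $\Sigma$. Let $V^0,\dots,V^N\in\mathbb C$ and put $e_i^k=v_i^k-x_i^k$. The polygonal path $V^0\cdots V^N$ costs at most*

$$\operatorname{cost}(\Sigma)+\sum_{k=1}^N\sum_{i=1}^R\|e_i^k-e_i^{k-1}\|.$$

*Proof.* Sum the inequality $\|v_i^k-v_i^{k-1}\|\le\|x_i^k-x_i^{k-1}\|+\|e_i^k-e_i^{k-1}\|$ over $k$, and use that a chord is no longer than its arc. Taking the sum or the maximum over $i$ gives the first two costs. For the third, apply the same inequality in $\mathbb C$, where the norm of a vector is at most the sum of the norms of its $R$ components. $\square$

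*Proof of Theorem 1.* Fix $\epsilon>0$ and a trajectory $\Sigma$ with clearance $\delta>0$ and $\operatorname{cost}(\Sigma)<(1+\epsilon)c^*$. Suppose first that $\Sigma$ avoids the boundary of the cube $\mathbb C$, and let $n$ be large.

Cut $\Sigma$ into $N=\lceil\|\Sigma\|/(\eta\rho)\rceil$ arcs of equal length, with endpoints $X^0,\dots,X^N$. By the definition of $\rho$,

$$Nn^{-1/d}=O\big((\log n)^{-1/d}\big)\longrightarrow0.\tag{3}$$

Let $v_i^k$ be the vertex of $\mathbb G_i$ nearest to $x_i^k$, let $D_i^k=\|v_i^k-x_i^k\|$, and put $V^k=(v_1^k,\dots,v_R^k)$. Then $V^0=S$ and $V^N=T$. For $t\le\rho$, the ball of radius $t$ about $x_i^k$ lies in $\mathbb C_i^{\rm f}$ by (1). Hence

$$\Pr[D_i^k\ge t]\le(1-\zeta_dt^d/\bar\mu)^n\le e^{-n\zeta_dt^d/\bar\mu}.\tag{4}$$

*Feasibility.* At $t=\rho$ the right side of (4) equals $n^{-1/d}$. By (3) and a union bound, a.a.s. all $R(N+1)$ distances $D_i^k$ are less than $\rho$. On this event,

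$$\|v_i^k-v_i^{k-1}\|<(2+\eta)\rho<r(n).$$

Moreover, $V^{k-1}$ and $V^k$ lie within $(\sqrt R+\eta)\rho<\delta$ of $X^k$, and so does the segment between them. By (2), $V^0\cdots V^N$ is a collision-free path in $\hat{\mathbb G}$.

*Cost.* On the same event, Lemma 1 bounds the cost of this path by $\operatorname{cost}(\Sigma)+2Z$, where $Z=\sum_{i,k}\min(D_i^k,\rho)$. Integrating (4) gives

$$\mathbb E Z\le R(N+1)\int_0^\infty e^{-n\zeta_dt^d/\bar\mu}\,dt=O(Nn^{-1/d})\longrightarrow0.$$

By Markov's inequality, $\operatorname{cost}(\Sigma)+2Z\le(1+\epsilon)c^*$ a.a.s., as required.

*Boundary contact.* If $\Sigma$ touches the boundary of $\mathbb C$, shrink it slightly toward the center of $\mathbb C$ and join its ends to $S$ and $T$ by segments. The result is still robust and costs less than $(1+\epsilon)c^*$. Along the two segments the distance to the boundary grows linearly, so only $O(1)$ waypoints lie within $\rho$ of the boundary. A ball of radius at most $1/2$ centered in $[0,1]^d$ has at least a fraction $2^{-d}$ of its volume in that cube. For these waypoints, (4) therefore holds with $\zeta_d/2^d$ in place of $\zeta_d$. This adds $o(1)$ to the union bound and to $\mathbb EZ$. $\square$

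### 5.2 Optimal Convergence for Smaller Radii

The proof of Theorem 1 is complete. This subsection shows that neither the constant nor the logarithm in $r^*(n)$ is needed.

**Theorem 2.** *For each of the three costs, $\hat{\mathbb G}$ is AO if and only if $n\,r(n)^d\to\infty$. In particular, it is AO when $r(n)\ge\gamma(\log n/n)^{1/d}$ for any fixed $\gamma>0$.*

At such radii some waypoints may have no sample nearby. The next lemma lets a robot pass beside these gaps while staying on the common clock.

**Lemma 2.** *Let $p\ne q$ be points of $\mathbb C_i$ whose midpoint is interior to $\mathbb C_i$. Suppose that all points of $\mathbb C_i$ at distance less than $\delta$ from the segment $pq$ are free. Let $N=N(n)\ge1$ satisfy $N^d=o(n)$. For every sufficiently small fixed $\beta>0$, a.a.s. $\mathbb G_i$ has vertices*

$$v^k=p+\tfrac kN(q-p)+e^k,\qquad 0\le k\le N,$$

*such that $v^0$ and $v^N$ are the vertices nearest to $p$ and $q$, $\|e^k\|\le\beta$, and $\|e^k-e^{k-1}\|\le2\beta/N$.*

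*Proof.* Choose a unit vector $w\perp q-p$. Take $\beta<\min(1,\delta,\|q-p\|)$ so small that $z=(p+q+\beta w)/2$ lies in $\mathbb C_i$. A *site* is a pair of integers $(k,j)$ with $0\le k\le N$ and height $j\ge0$. Assign to it the open ball of radius $\beta/(2N)$ about

$$y(k,j)=p+\tfrac kN(q-p)+\tfrac jN\beta w.$$

These balls are disjoint. Call a site *blocked* if $j\le\min(k,N-k)$ and its ball contains no sample.

When $j\le\min(k,N-k)$, the center $y(k,j)$ lies in the triangle $pqz\subset\mathbb C_i$, and the ball lies within $\beta$ of $pq$. Its free volume is thus at least $\zeta_d(\beta/(4N))^d$. Since $\mu(\mathbb C_i^{\rm f})\le1$, any $u$ given distinct sites are all blocked with probability at most $\theta^u$, where

$$\theta=\exp\big(-n\zeta_d(\beta/(4N))^d\big)\longrightarrow0.$$

Consider walks on sites that start anywhere at height 0. From $(k,j)$ a walk may step down to any site $(k',j-1)$ with $|k'-k|\le1$. If $(k,j)$ is blocked, it may also step up to $(k,j+1)$. Let $h(k)$ be the greatest height reachable in column $k$, which is finite because only finitely many sites are blocked. By maximality, $(k,h(k))$ is not blocked. The downward steps give $|h(k)-h(k-1)|\le1$.

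If $h(0)>0$, some walk reaches $(0,1)$, and a shortest such walk repeats no site. At most $4^\ell$ sequences of $\ell$ steps end at $(0,1)$. If such a walk starts at height 0, at least $\ell/2$ of its steps go up, and they leave distinct blocked sites. Therefore

$$\Pr[h(0)>0]\le\sum_{\ell\ge1}\big(4\sqrt\theta\big)^\ell\longrightarrow0.$$

The same holds for $h(N)$. So a.a.s. $h(0)=h(N)=0$, which forces $h(k)\le\min(k,N-k)$. The ball of each site $(k,h(k))$ then contains a sample. Let $v^k$ be the vertex nearest to its center. Each $e^k$ is within $\beta/(2N)$ of $h(k)\beta w/N$, and both bounds follow. $\square$

*Proof of Theorem 2.* Suppose that $n\,r(n)^d\to\infty$, and take a robust trajectory of cost less than $(1+\epsilon)c^*$. Inscribe a fine polygon with $M\ge2$ segments and perturb its inner corners slightly. This gives a polygonal trajectory $\Sigma$ with some clearance $\delta>0$ and cost less than $(1+\epsilon)c^*$, whose inner corners are interior to $\mathbb C$, and in which every robot moves on every segment.

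Put $N=\lceil(\sqrt d+1)/r(n)\rceil$, so that $N^d=o(n)$. By (1), Lemma 2 applies to each robot on each segment. Use one value of $\beta$ for all $RM$ applications, small enough that also

$$2\beta<1,\qquad \sqrt R\,\beta<\delta,\qquad \operatorname{cost}(\Sigma)+2\beta RM\le(1+\epsilon)c^*.$$

A.a.s. all applications succeed. The sequences agree at the corners, so they form one sequence of vertices of $\hat{\mathbb G}$ from $S$ to $T$. In each step a robot moves at most $(\sqrt d+2\beta)/N<r(n)$. By convexity, each composite step stays within $\sqrt R\,\beta$ of the corresponding segment of $\Sigma$. Thus (2) holds, and Lemma 1 bounds the cost by $\operatorname{cost}(\Sigma)+2\beta RM$.

Conversely, suppose that $n\,r(n)^d$ is bounded along a subsequence, and choose $i$ with $s_i\ne t_i$. For large $n$ in the subsequence, $s_i$ is isolated in $\mathbb G_i$ with probability at least $(1-\zeta_dr(n)^d/\mu(\mathbb C_i^{\rm f}))^n$. This is bounded away from 0, and on that event $c_n=\infty$. $\square$

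### 5.3 Asymptotic Optimality of dRRT\*

Let $c_{n,m}$ be the cost of the incumbent after $m$ iterations, or $\infty$ if there is none. As in the original proof, $m$ tends to infinity with the roadmap fixed. That proof also presupposes that exploration never stops, which is made explicit here.

**Theorem 3.** *Let the cost be $\sum_i\|\sigma_i\|$ or $\|\Sigma\|$, and suppose that every run of greedy steps is finite. If $r(n)\ge r^*(n)$, or more generally if $n\,r(n)^d\to\infty$, then for every $\epsilon>0$,*

$$\lim_{n\to\infty}\lim_{m\to\infty}\Pr\big[c_{n,m}\le(1+\epsilon)c^*\big]=1.$$

By the following lemma, the inner limit equals $\Pr[c_n\le(1+\epsilon)c^*]$. Theorems 1 and 2 then give the result.

**Lemma 3.** *Under these assumptions, for any fixed $\hat{\mathbb G}$, almost surely $c_{n,m}=c_n$ for all large $m$.*

*Proof.* The incumbent never gets worse and $c_{n,m}\ge c_n$, so assume $c_n<\infty$. Let $V^0\cdots V^N$ be an optimal path, and let $g_k$ be the cost of its first $k$ edges. The claim, proved by induction on $k$, is that almost surely either the incumbent becomes optimal or $V^k$ receives a label of at most $g_k$. This is clear for $k=0$.

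Suppose that $V^{k-1}$ has a label of at most $g_{k-1}$. Consider the event that an exploration step draws a point closer to $V^{k-1}$ than to any other vertex of $\hat{\mathbb G}$, and then chooses $V^{\rm new}=V^k$. Given the past, this event has a fixed positive probability at every later exploration step, so almost surely it occurs. At that step $V^k$ is offered a label of at most $g_k$, by additivity. If the offer is pruned, the incumbent already costs at most $g_k\le c_n$. Otherwise $V^k$ ends the step with a label of at most $g_k$.

The case $k=N$ proves the lemma. $\square$

**Remark (the maximum path length).** For the cost $\max_i\|\sigma_i\|$, adding edge costs computes a different quantity: the length $J$ of the path in the norm $\max_i\|q_i\|$. Lemma 1, and with it Theorems 1–3, holds for $J$ by the same proof as for $\|\Sigma\|$. A planner that scores paths in this way therefore converges to the optimum of $J$, and it can miss $c^*$.

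For example, take $R=d=2$ and no static obstacles. Each robot goes from $(0,0)$ to $(1,0)$ in its own configuration space, and the robots collide exactly when both lie in $[0.1,0.9]\times[0,0.1]$. Moving straight, one robot at a time, gives $c^*=1$. Moving together through $(0,0.2)$ and $(1,0.2)$ is robust and has $J=1.4$.

If both robots travel at most $1.01$, their second coordinates never exceed $\sqrt{0.505^2-0.5^2}<0.1$. They must then cross the strip $0.1\le x\le0.9$ at disjoint times, so $J\ge1.6$. In the limit, such a planner returns a path with $J<1.6$, and hence with maximum length greater than $1.01\,c^*$.

Thus Theorem 3 is false for the maximum path length under this scoring, and no claim is made about other scoring rules. Theorems 1 and 2 do hold for this cost.

## 6 Discussion

The optimality of the tensor-product roadmap comes down to the estimate $Nn^{-1/d}\to0$. This one quantity bounds both the probability that rounding breaks the path and the expected cost that rounding adds. Because the robots are rounded at common times, they need no further coordination, and the three costs are handled together.

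The arguments rely on straight-line motion and on a fixed number of robots, and they do not address dynamics. They also give no useful bound on the number of iterations that dRRT\* needs. Finding such a bound, and an efficient search that is optimal for the maximum path length, are natural next questions.
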